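# On the Completeness of State-Based Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Darwiche gave sound algorithms for identifying a state-based causal effect under context-specific independencies (CSIs) and state constraints. We study how far their soundness theorems can be strengthened to completeness. The difficulty comes from *exhausted* variables, all of whose states occur in CSI contexts. We give an algorithm that is sound and complete whenever each c-component has at most one exhausted variable or at most one hidden variable. Identifiability remains decidable in the presence of other c-components, provided the states of their observed variables are listed. We finally show that no complete algorithm exists in general. The problem is undecidable on one fixed graph with two hidden variables, where the state constraints only declare three variables binary.

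## 1 Introduction

A state-based causal effect $\Pr_{\mathbf x}(\mathbf y)$ is the probability of one particular outcome under one particular intervention, such as the probability that a crop fails if its field is left unirrigated. It is *identifiable* when our knowledge of the system and the observational distribution together determine its value. If that knowledge is just a causal graph, the IDENTIFY and ID algorithms settle the question (Tian and Pearl, 2003; Huang and Valtorta, 2006; Shpitser and Pearl, 2006).

These algorithms are no longer complete when we also know some CSIs (Boutilier et al., 1996). Tikka et al. (2019) gave a sound calculus for this setting and proved NP-hardness. Mokhtarian et al. (2022) gave a complete algorithm for contexts that consist of observed roots. Stoltenberg et al. (2026) gave sufficient conditions based on CSIs among potential outcomes. Closest to our work, Chen and Darwiche (2025) treated knowledge of a variable's states as a separate kind of constraint. They proved the soundness of ID-CSI, for CSIs with observed contexts (their Theorem 1), and of ID-CSI-State, which also uses state constraints (their Theorem 2). They established completeness only in the absence of constraints.

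We start in Section 2 by defining exhausted variables and *simple* c-components. Section 3 gives identifiable effects that the existing algorithms miss. In Section 4 we present an algorithm that is sound and complete when all c-components are simple. This class contains every instance without state constraints, with observed or hidden contexts, and every instance whose contexts are observed roots. It also allows arbitrary CSIs and observed state constraints in any c-component with one hidden variable. We then extend decidability to further instances, including all those in which every observed variable is binary. Section 5 shows that the general problem is undecidable, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Identifiability Under CSI and State Constraints

Let $G$ be a DAG with observed variables $\mathbf V$ and hidden variables $\mathbf U$, which need not be roots. Let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint. A *model* gives each variable $Z$ a finite set of states and a conditional probability table (CPT). We write $\theta_Z(\cdot\mid\mathbf v,\mathbf u)$ for the row selected by the parent states in $\mathbf v,\mathbf u$.

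A *CSI* $(Z\perp P\mid\mathbf c)$ consists of a parent $P$ of $Z$ and an instantiation $\mathbf c$ of some other parents, called its *context*. It requires two rows of the CPT of $Z$ to be equal whenever their parent instantiations extend $\mathbf c$ and differ only at $P$. A state that occurs in some context is a *context state*. Every model must contain the context states and the states in $\mathbf x,\mathbf y$.

A *state constraint* lists all the states, at least two, of an observed variable. Variables without such a constraint are *unconstrained*. Hidden variables are unconstrained throughout, though they may occur in contexts.

**Definition 1** (Chen and Darwiche, 2025). Let $\mathcal C$ be a set of CSIs and state constraints. The effect $\Pr_{\mathbf x}(\mathbf y)$ is *identifiable* wrt $\langle G,\mathbf V,\mathcal C\rangle$ if it has the same value in any two models that satisfy $\mathcal C$ and induce the same strictly positive $\Pr(\mathbf V)$.

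The *c-components* of $G$ are the connected components that remain when we keep only the edges leaving hidden variables.

**Definition 2.** An observed variable is *exhausted* if it is constrained and all its states are context states. A c-component is *simple* if it has at most one exhausted variable or at most one hidden variable.

## 3 The Impact of Interacting Constraints on Identifiability

Our first example has no state constraints. Take edges $X\to Y\leftarrow B$ and a hidden parent $U$ of $X$ and $Y$. Here $X$ and $B$ are two drugs that act on the same receptor, and either of the doses $x$ and $b$ saturates it. This gives the CSIs $(Y\perp B\mid x)$ and $(Y\perp X\mid b)$. The rows of $Y$ at $(x,b',u)$, $(x,b,u)$ and $(x',b,u)$ are then equal for all $x',b'$. Hence $\Pr_x(y)=\Pr(y\mid b)$.

Our second example has two exhausted variables in one c-component. All observed variables are binary. The edges are $T\to A$, $S\to B$, $X\to Y$, and edges from $T,S,A,B$ into $X$. A hidden $U$ is a parent of $A,B,X,Y$. Assume that $X\perp U$ in the four contexts
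$$(T,S,A,B)=(0,1,1,\cdot),\quad(1,0,\cdot,0),\quad(0,0,1,0),\quad(0,0,0,1),$$
where a dot marks a variable left out of the context. Within these contexts,
$$q_{ts}(a,b):=\Pr(a,b\mid t,s)\Pr(y\mid t,s,a,b,x)=\sum_u\theta(u)\,\theta(a\mid t,u)\,\theta(b\mid s,u)\,\theta(y\mid x,u).$$
Inclusion–exclusion, applied for each $u$, gives
$$\Pr\nolimits_x(y)=\sum_b q_{01}(1,b)+\sum_a q_{10}(a,0)-q_{00}(1,0)+q_{00}(0,1).$$

**Proposition 1.** ID-CSI fails on the first example and ID-CSI-State fails on the second. Neither algorithm is complete, even with a single hidden variable.

A complete method must therefore follow chains of CSIs, and it must combine c-factors linearly across contexts.

## 4 Testing Identifiability Using Entries of C-Factors

In Sections 4.1 and 4.2 every observed variable is constrained. Section 4.3 removes this assumption.

### 4.1 Grouping CPT Rows into Stages

We first group the rows that the CSIs force to be equal. Such partitions appear in labeled DAGs (Pensar et al., 2015), and we borrow the word "stage" from Smith and Anderson (2008).

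A *word* assigns to each observed variable one of its states. To each hidden variable it assigns a context state or one of two symbols $*$ and $\dagger$. We regard an instantiation $\mathbf v$ of $\mathbf V$ as the word with $*$ on every hidden variable.

**Definition 3.** A *$Z$-move* changes the value of one variable $P$ in a word. It is allowed if $P$ is not a parent of $Z$, or if the word extends the context of a CSI $(Z\perp P\mid\mathbf c)$. The *stage* $[\mathbf v]_Z$ is the set of words reachable from $\mathbf v$ by $Z$-moves. A hidden variable is *active* in a stage if it has value $*$ in all words of the stage.

Moves are reversible, and active variables are parents of $Z$. For an observed $W$, the *hidden set* $\mathbf H_W(\mathbf v)$ is the smallest set containing the variables active in $[\mathbf v]_W$ and those active in $[\mathbf v]_H$ for each of its members $H$. The *mechanism* $m_W(\mathbf v)$ is the tuple of stages $[\mathbf v]_Z$ for $Z\in\{W\}\cup\mathbf H_W(\mathbf v)$.

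**Definition 4.** A *frame* on $\mathbf B\subseteq\mathbf V$ is a tuple $\beta=(m_W(\mathbf v))_{W\in\mathbf B}$, and we say that $\mathbf v$ *realizes* it. An *entry* is a pair $(\beta,\mathbf b)$, where $\mathbf b$ is any instantiation of $\mathbf B$. Its *value* in a model is
$$Q(\beta,\mathbf b)=\sum_{\mathbf u_{\mathbf H}}\ \prod_{W\in\mathbf B}\theta_W(b_W\mid\mathbf v,\mathbf u)\prod_{H\in\mathbf H}\theta_H(u_H\mid\mathbf v,\mathbf u),\qquad \mathbf H=\bigcup_{W\in\mathbf B}\mathbf H_W(\mathbf v).$$
We write $\langle\mathbf B,\mathbf v\rangle$ for the entry whose mechanisms and states both come from $\mathbf v$.

Two variables of an entry are adjacent if their hidden sets meet. This defines the *components* of an entry, and an entry is *connected* if it has exactly one. The *$W$-line* through an entry $e$ consists of the entries obtained by varying the state of $W$ while keeping the frame. Deleting $W$ gives the entry $e\setminus W$. The empty entry has value 1. Lemma 1 shows that values are well defined and that
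$$\sum_{e'\text{ on the }W\text{-line through }e}Q(e')=Q(e\setminus W),\tag{1}$$
$$Q(e)=\prod_{e'\text{ a component of }e}Q(e'),\tag{2}$$
$$\Pr(\mathbf v)=Q\langle\mathbf V,\mathbf v\rangle,\qquad \Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf v\supseteq\mathbf x\mathbf y}Q\langle\mathbf V\setminus\mathbf X,\mathbf v\rangle.\tag{3}$$

### 4.2 Identifying Causal Effects When States Are Listed

Fix a *base state* for each observed variable. An entry is *basic* if it is connected and uses no base state. Every entry $e$ has a polynomial $[e]$ in the basic entries, computed as follows. View $e$ as a formal product of (mechanism, state) pairs. Replace each pair that has a base state by 1 minus the sum of the other pairs for that mechanism. Then multiply out and split each product into its components. By (1) and (2), $[e]$ evaluates to $Q(e)$. This is a context-specific version of the parameterizations of Drton and Richardson (2008) and Evans and Richardson (2019).

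> **Algorithm 1.**
>
> 1. Let $\mathcal K$ be the smallest set that contains all entries $\langle\mathbf V,\mathbf v\rangle$ and is closed under two rules.
>    - (K1) If $e\in\mathcal K$, add any union of components of $e$.
>    - (K2) If the $W$-line through $e$ lies in $\mathcal K$, add $e\setminus W$.
> 2. Compute the polynomial $\Gamma=\sum_{\mathbf v\supseteq\mathbf x\mathbf y}[\langle\mathbf V\setminus\mathbf X,\mathbf v\rangle]$.
> 3. Test whether $\Gamma$ is a linear combination of products $[e_1]\cdots[e_k]$, where $0\le k\le|\mathbf V|$ and all $e_i\in\mathcal K$. If so, return the combination. Otherwise return FAIL.

The two rules are the operations of IDENTIFY, applied to single entries. Lemma 2 expresses the value of each member of $\mathcal K$ in terms of $\Pr(\mathbf V)$, so the output is a rational formula.

**Theorem 1.** Suppose every observed variable is constrained. Algorithm 1 runs in time $2^{\mathrm{poly}(n)}$ on inputs of size $n$, and any formula it returns equals $\Pr_{\mathbf x}(\mathbf y)$. If all c-components are simple, it returns a formula iff $\Pr_{\mathbf x}(\mathbf y)$ is identifiable.

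For completeness, we replace the basic entries by other coordinates that also vary freely over an open set. These are chosen so that $\Pr(\mathbf V)$ depends only on the coordinates in $\mathcal K$. An effect that depends on any other coordinate is then unidentifiable.

### 4.3 Treating Unconstrained Variables

An unconstrained variable makes Definition 1 range over infinitely many state sets. Call a state *free* if it occurs in no context and not in $\mathbf x\mathbf y$. Let $\mathcal C^+$ extend $\mathcal C$ by giving each unconstrained observed variable exactly three free states, besides those it must have.

**Theorem 2.** Suppose every c-component that contains an unconstrained observed variable is simple.

1. $\Pr_{\mathbf x}(\mathbf y)$ is identifiable wrt $\langle G,\mathbf V,\mathcal C\rangle$ iff it is identifiable wrt $\langle G,\mathbf V,\mathcal C^+\rangle$.
2. If all c-components are simple, the effect is identifiable iff Algorithm 1 succeeds on $\mathcal C^+$. In that case the algorithm yields a formula for every choice of state sets that $\mathcal C$ allows.
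3. Whether or not the remaining c-components are simple, identifiability is decidable in exponential space.

Part 2 covers the entire setting of Chen and Darwiche's Theorem 1, since no variable is exhausted there. The results extend to variable-based effects $\Pr_{\mathbf X}(\mathbf Y)$, because there are only finitely many pairs $\mathbf x,\mathbf y$ up to renaming states outside the contexts.

## 5 The Limits of Complete Identification

The hypothesis of Theorem 2 cannot be dropped.

**Theorem 3.** There is a fixed graph with twelve observed variables and two hidden roots on which the following hold, for a single treatment $X$ and a single outcome $Y$.

1. Let the only state constraints be that three fixed variables are binary. Given CSIs with observed contexts, it is undecidable whether $\Pr_x(y)$ is identifiable. The same holds for $\Pr_X(Y)$.
2. If the input also lists the states of all observed variables, deciding unidentifiability is $\exists\mathbb R$-complete. That is, it is polynomial-time equivalent to the existential theory of the reals.

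Hence no algorithm is sound and complete in the full setting of Chen and Darwiche's Theorem 2. Moreover, "one hidden variable" in Definition 2 cannot be raised to two.

In the construction, the data reveal products $d\cdot\Pr_x(y)$, where each $d$ is an observable quantity. As with an instrumental variable, we can divide by $d$ unless it vanishes. We arrange that all these quantities can vanish together exactly when a given Diophantine equation has a solution.

## 6 Conclusion

We gave a sound and complete algorithm for state-based identification when all c-components are simple, and a decision procedure for a larger class. We also showed that combining CSIs with state constraints makes the general problem undecidable. Two matters remain open. We do not know whether the problem is decidable when each c-component has at most two exhausted variables. We have also not treated state constraints on hidden variables.

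## References

- M. Abrahamsen, A. Adamaszek and T. Miltzow (2022). The art gallery problem is $\exists\mathbb R$-complete. *J. ACM* 69.
- A. Balke and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller (1996). Context-specific independence in Bayesian networks. *UAI*.
- J. Canny (1988). Some algebraic and geometric computations in PSPACE. *STOC*.
- Y. Chen and A. Darwiche (2025). On the granularity of causal effect identifiability. arXiv:2510.16703.
- M. Drton and T. Richardson (2008). Binary models for marginal independence. *JRSS B* 70.
- R. Evans (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.
- R. Evans and T. Richardson (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.
- H. Hatami and S. Norine (2011). Undecidability of linear inequalities in graph homomorphism densities. *JAMS* 24.
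- Y. Huang and M. Valtorta (2006). Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.
- Y. Matiyasevich (1970). Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11.
- E. Mokhtarian, F. Jamshidi, J. Etesami and N. Kiyavash (2022). Causal effect identification with context-specific independence relations of control variables. *AISTATS*.
- J. Pensar, H. Nyman, T. Koski and J. Corander (2015). Labeled directed acyclic graphs. *Data Min. Knowl. Discov.* 29.
- D. Rosset, N. Gisin and E. Wolfe (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18.
- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- J. Smith and P. Anderson (2008). Conditional independence and chain event graphs. *Artif. Intell.* 172.
- C. Stoltenberg, T. Richardson, J. Robins and M. Stensrud (2026). Causal identification that leverages context. arXiv:2612.44901.
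- J. Tian and J. Pearl (2003). On the identification of causal effects. Technical Report R-290-L, UCLA.
- S. Tikka, A. Hyttinen and J. Karvanen (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

## Appendix A: Statements and Proofs

We prove soundness and completeness first, then bound the number of states, and end with the negative results.

### A.1 Soundness Proofs

**Lemma 1.** The row $\theta_Z(\cdot\mid\mathbf v,\mathbf u)$ depends only on $[\mathbf v]_Z$ and on the states in $\mathbf u$ of its active variables. Values of entries are well defined and satisfy (1)–(3).

*Proof.* Turn each word into a full instantiation by reading $*$ as the state in $\mathbf u$ and $\dagger$ as some fixed state. A $Z$-move does not change the selected row, so all words in a stage select the same row. If $H$ is not active, one of these words does not read $u_H$. This proves the first claim, so $Q(\beta,\mathbf b)$ does not depend on the realization of $\beta$.

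Hidden variables outside the hidden sets of an entry do not affect its factors. Their own factors sum to 1 in reverse topological order. This gives (3), and it gives (1) after summing out the factor of $W$. Distinct components involve disjoint hidden variables, which gives (2). ∎

**Lemma 2.** The value of each $e\in\mathcal K$ is positive and is given by a rational formula in $\Pr(\mathbf V)$.

*Proof.* List $\mathbf V$ as $V_1,V_2,\dots$ in a topological order of $G$. Let $e^{(i)}$ be the restriction of $e$ to $\{V_1,\dots,V_i\}$. We prove the claim for all $e^{(i)}$, by induction on the derivation of $e$.

For $e=\langle\mathbf V,\mathbf v\rangle$ we have $Q(e^{(i)})=\Pr(v_1,\dots,v_i)$. Under (K2), each restriction of $e\setminus W$ is either a restriction of $e$ or, by (1), a sum of restrictions of entries on the line. If (K1) produces $e'$ from $e$, then (2) gives
$$\frac{Q(e'^{(i)})}{Q(e'^{(i-1)})}=\frac{Q(e^{(i)})}{Q(e^{(i-1)})}\qquad\text{for each }V_i\text{ in }e'.$$
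Multiplying these ratios gives the values of all restrictions of $e'$. ∎

### A.2 Completeness Proofs

Let $\sigma$ be a map on the states of an observed $W$ that fixes its context states. It sends moves to moves, possibly trivial ones. So $[\mathbf v]_Z$ determines $[\sigma\mathbf v]_Z$, and a variable that is inactive in the former is inactive in the latter. Consequently $\sigma$ acts on mechanisms and frames, by $m_Z(\mathbf v)\mapsto m_Z(\sigma\mathbf v)$, and hidden sets can only shrink. If $\sigma$ is a permutation, it preserves hidden sets and maps $\mathcal K$ to itself.

**Lemma 3.** Let $o$ be a state of $W$ that occurs in no context. Suppose $(\beta,\mathbf b)\in\mathcal K$ has $b_W=o$, and some realization of $\beta$ has $W\ne o$. Then the whole $W$-line through $(\beta,\mathbf b)$ lies in $\mathcal K$.

*Proof.* Let $\sigma$ send $o$ to an arbitrary state $w$ and fix all other states. Every entry in a derivation of $(\beta,\mathbf b)$ contains $W$, so no use of (K2) is along $W$. Apply $\sigma$ to the frames and states throughout the derivation. Initial entries go to initial entries, and lines go to lines. Unions of components remain unions of components, because hidden sets only shrink. Hence $(\sigma\beta,\sigma\mathbf b)\in\mathcal K$. Finally $\sigma\beta=\beta$, since $\sigma$ fixes a realization of $\beta$. ∎

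The next lemma combines parity constructions on trees (Shpitser and Pearl, 2006) with perturbation of the uniform distribution (Evans, 2018).

**Lemma 4.** As the model ranges over those that satisfy $\mathcal C$ and have $\Pr(\mathbf V)>0$, the vector of values of the basic entries covers a nonempty open set.

*Proof.* List the basic entries as $e_j=(\beta_j,\mathbf b_j)$ on $\mathbf B_j$, for $j=1,\dots,J$. Choose a rooted spanning tree of each $\mathbf B_j$. For each $j$ and each edge of its tree, create an independent uniform sign $\pm1$. Assign the sign to a hidden variable that lies in the hidden sets of both endpoints.

The states of a hidden variable will be its context states and finitely many *records*, defined in topological order. Given an instantiation of the parents of any variable $Z$, form a word by writing $*$ for each record and filling in non-parents arbitrarily. The *input* of $Z$ consists of the stage of this word and the states of its active variables. Two parent instantiations equated by a CSI have words that differ by at most a move, and the moved variable is not active. They therefore have the same input. So all CSIs hold if every row depends only on the input.

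A hidden variable draws its signs and outputs the record consisting of these signs and its input. Given $\mathbf v$, the input of an observed $W$ then reveals $m=m_W(\mathbf v)$ and all signs assigned to $\mathbf H_W(\mathbf v)$. If $W$ has $k_W$ states, set
$$\theta_W(w\mid\text{input})=\frac1{k_W}+\sum_{j:\ W\in\mathbf B_j,\ \beta_{j,W}=m}c_{j,W}\,f_{j,W}(w)\,s_{j,W}.$$
The ingredients are as follows.

- $s_{j,W}$ is the product of the signs on the edges of tree $j$ at $W$.
- $f_{j,W}$ is $1$ at $b_{j,W}$, is $-1$ at the base state, and is $0$ elsewhere.
- $c_{j,W}$ is a parameter $\varepsilon_j$ at the root of tree $j$, and is $\eta=1/(2J\max_Wk_W)$ elsewhere.

Inputs that cannot arise in this way receive the uniform row. When all $|\varepsilon_j|<\eta$, every row of an observed variable is a positive distribution.

The value of an entry is the expectation over the signs of a product of such factors. In the expansion of this product, each variable picks the constant term or an index $j$. The expectation of a term is zero unless, for each $j$, the set of variables picking $j$ is empty or is all of $\mathbf B_j$. Otherwise some sign occurs exactly once.

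Thus $\partial Q(e_i)/\partial\varepsilon_j$ vanishes at $\varepsilon=0$ unless $\beta_j$ is a restriction of $\beta_i$. In that case it is a positive multiple of $\prod_{W\in\mathbf B_j}f_{j,W}(b_{i,W})$. When $\beta_j=\beta_i$, this product is 1 for $i=j$ and 0 otherwise, since $\mathbf b_i$ has no base state. If we order entries by size, the Jacobian is triangular with nonzero diagonal. The inverse function theorem completes the proof. ∎

In particular, any polynomial identity between values that holds in all models also holds between the polynomials $[e]$.

**Lemma 5.** Let $\Delta$ be a simple c-component. There is a set $\mathcal Z_\Delta$ of connected entries in $\Delta$, as many as there are basic entries in $\Delta$, with the following property. The value of each connected entry on $\mathbf B\subseteq\Delta$ is a polynomial of degree at most $|\mathbf B|$ in the values of $\mathcal Z_\Delta$. If the entry is in $\mathcal K$, only members of $\mathcal Z_\Delta\cap\mathcal K$ are needed.

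*Proof.* **One hidden variable.** Every nonempty restriction of a connected entry is connected. So each such entry is an affine function of the basic entries of $\Delta$, much as in the linear programs of Balke and Pearl (1997). Choose a maximal set of connected entries of $\Delta$ in $\mathcal K$ whose linear parts are independent. Extend it by basic entries until the linear parts form a basis. This set is $\mathcal Z_\Delta$.

**At most one exhausted variable.** This case includes c-components with no hidden variable. For each observed non-exhausted $W$, fix a state $o_W$ that occurs in no context. For each connected frame $\beta$ containing $W$, define the *excluded state* of $W$ to be $o_W$ if some realization of $\beta$ has $W\ne o_W$, and a fixed other state otherwise. The definition has the following consequence.

> $(\star)$ If $\mathbf v$ realizes $\beta$ and $v_W$ is the excluded state, then $v_W=o_W$ and some realization of $\beta$ has $W\ne o_W$.

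For each connected frame, take all entries that use no excluded state. If the frame contains the exhausted variable $E$, omit one entry from each $E$-line among these, choosing one outside $\mathcal K$ whenever possible. The remaining entries form $\mathcal Z_\Delta$. Each frame contributes $\prod_W(k_W-1)$ of them, which is also its number of basic entries.

We rewrite entries as follows.

- A disconnected entry is split by (2).
- A connected entry $e$ with an excluded state at $W$ is rewritten *along $W$*. That is, by (1), it is replaced by $e\setminus W$ minus the other entries on its $W$-line.
- An omitted entry is rewritten along $E$.

Each step produces entries that are smaller, or have the same frame and fewer excluded states, or belong to $\mathcal Z_\Delta$. So rewriting terminates. The factors in each resulting term have disjoint sets of variables, which gives the degree bound.

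It remains to check that rewriting a member of $\mathcal K$ produces only members of $\mathcal K$. For the first kind of step this is (K1). For the second, every member of $\mathcal K$ has the form $\langle\mathbf B,\mathbf v\rangle$. So $(\star)$ and Lemma 3 place the line in $\mathcal K$, and (K2) adds $e\setminus W$. For the third, an omitted entry is in $\mathcal K$ only if its whole line is, and (K2) applies again. ∎

**Lemma 6.** For any collection of simple c-components $\Delta$, replace their basic entries by the sets $\mathcal Z_\Delta$, and expand $\Pr_{\mathbf x}(\mathbf y)$ in the resulting coordinates. If a member of some $\mathcal Z_\Delta\setminus\mathcal K$ remains after collecting terms, the effect is unidentifiable.

*Proof.* The change of coordinates is a polynomial map $\mathbb R^J\to\mathbb R^J$. By Lemmas 4 and 5 it has a polynomial left inverse, so its Jacobian is nonsingular. Hence the new coordinates also cover an open set.

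Let $z\in\mathcal Z_\Delta\setminus\mathcal K$ occur in the expansion. The derivative of the effect with respect to $z$ is a nonzero polynomial, so it is nonzero somewhere in the open set. We obtain two models that differ in the effect and agree on all coordinates except $z$. All components of $\langle\mathbf V,\mathbf v\rangle$ are in $\mathcal K$, so by Lemma 5 their values do not involve $z$. The two models therefore induce the same $\Pr(\mathbf V)$. ∎

**Proof of Theorem 1.** There are $2^{\mathrm{poly}(n)}$ words, entries, and products of at most $|\mathbf V|$ entries. Graph search and Gaussian elimination thus give the time bound. Soundness follows from Lemmas 1 and 2.

Suppose all c-components are simple and the effect is identifiable. By Lemma 6, its expansion in the coordinates $\bigcup_\Delta\mathcal Z_\Delta$ uses only members of $\mathcal K$. The expansion has degree at most $|\mathbf V|$, and by Lemma 4 it is an identity between polynomials. So step 3 succeeds. ∎

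### A.3 Bounding the Number of States

We use the *splitting* construction of Chen and Darwiche (2025, Lemma 3). To split a state $w$, add a free state, give it half the probability of $w$ in each row, and let children treat it as $w$. This preserves the CSIs and positivity, and it transforms equal observational distributions equally. It multiplies the effect by a known constant, either $1$ or $1/2$. Hence adding free states preserves unidentifiability.

**Proof of Theorem 2, part 1.** Identifiability under $\mathcal C$ implies identifiability under $\mathcal C^+$. Conversely, suppose the effect is unidentifiable for some state sets. By splitting, assume each unconstrained observed variable has at least three free states. Let $W$ be one of these variables. We show that the effect remains unidentifiable after deleting all but two or three free states of $W$. Repeating this for each $W$, and splitting back up to three, proves the claim.

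Sending the deleted states to a kept free state maps moves to moves. So stages for the smaller state sets are restrictions of stages for the larger ones, with the same active variables. We may therefore regard entries of the smaller problem as entries of the larger one.

Take two models that witness unidentifiability. For each c-component $\Delta$, the entry $\langle\Delta\cap\mathbf V,\mathbf v\rangle$ is in $\mathcal K$, so it has the same value in both. This value depends only on the CPTs of $\Delta$, and $\Pr(\mathbf v)$ is the product of these values. We can thus pass from one model to the other one c-component at a time without changing $\Pr(\mathbf V)$. So assume that the models differ only in one c-component $\Delta$, and that their effects differ by a gap $\delta\ne0$. If $W\in\Delta$, then $\Delta$ is simple by hypothesis.

The first two cases share a scheme. Fix two free states $s,s'$ of $W$. For every other free state $t$, we define an operation that *empties* $t$. It changes the gap by an amount $\delta_t$ that does not depend on which other states are emptied. If $\delta+\sum_t\delta_t\ne0$, we empty all these states. Otherwise some $\delta_t\ne0$, and we empty all but that one. Either way the gap stays nonzero, and we delete the emptied states.

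**Case 1: $W\notin\Delta$.** To empty $t$, move its probability to $s$ in every row of the common CPT of $W$. The gap is affine in this CPT, so the changes add up. The CSIs are preserved. For each remaining $\mathbf v$, the factor of $\Delta$ in $\Pr(\mathbf v)$ is unchanged. The other factors are common to both models and do not decrease. So the new models witness unidentifiability.

**Case 2: $W\in\Delta$ and $\Delta$ has one hidden variable.** Call a mechanism *linked* if it belongs to a variable of $\Delta$ and has a nonempty hidden set. By (2), each entry factors into its linked part and the rest. The rest has the same value in both models: it consists of entries outside $\Delta$ and single-variable entries in $\mathcal K$.

For an entry $e$ whose mechanisms are all linked, let $\nu(e)$ be the difference of its values in the two models. Then $\nu$ satisfies (1). It vanishes on the empty entry and on the linked part of each $\langle\mathbf V,\mathbf v\rangle$. Writing $\ell_{\mathbf v}$ and $r_{\mathbf v}$ for the linked part and the rest of $\langle\mathbf V\setminus\mathbf X,\mathbf v\rangle$, we have
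$$\delta=\sum_{\mathbf v\supseteq\mathbf x\mathbf y}Q(r_{\mathbf v})\,\nu(\ell_{\mathbf v}).\tag{4}$$

Fix a linked mechanism $m$ of $W$. Consider the linked entries without $W$, including the empty one, whose frames remain frames when $m$ is added. Let $\mathcal F_m$ be their formal linear span modulo the relations (1). For each state $w$, adding the pair $(m,w)$ and applying $\nu$ defines a linear functional $\lambda_w$ on $\mathcal F_m$. Let $\mathcal L_w\subseteq\mathcal F_m$ be spanned by the linked parts of $\langle\mathbf V\setminus\{W\},\mathbf v\rangle$, over all $\mathbf v$ with $m_W(\mathbf v)=m$ and $v_W=w$. Then $\lambda_w$ vanishes on $\mathcal L_w$.

The transposition of $s$ and $t$ fixes $m$, so it acts linearly on $\mathcal F_m$. It maps $\mathcal L_s$ onto $\mathcal L_t$ and fixes $\mathcal L_{s'}$ pointwise. Hence $\mathcal L_s\cap\mathcal L_{s'}\subseteq\mathcal L_t$. It follows that $\lambda_t=\alpha+\alpha'$, where $\alpha$ vanishes on $\mathcal L_s$ and $\alpha'$ vanishes on $\mathcal L_{s'}$.

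To empty $t$, replace $(\lambda_s,\lambda_{s'},\lambda_t)$ by $(\lambda_s+\alpha,\lambda_{s'}+\alpha',0)$ for each linked $m$. For each unlinked mechanism of $W$, move the probability of $t$ to $s$. Entries without $W$ are left alone. The stated properties of $\nu$ are preserved. The changes to (4) add up, since $W$ occurs in at most one factor of each summand.

After deleting the emptied states, we have a function $\nu$ with the same properties for the smaller problem, and (4) is nonzero. Consider the direction that changes each linked basic entry $e$ at rate $\nu(e)$ and fixes the other basic entries. Polynomials of linked entries are affine and are obtained from (1) alone, so each changes at the rate given by $\nu$. Thus every $[\langle\mathbf V,\mathbf v\rangle]$ is constant in this direction. The derivative of $\Gamma$ is $\sum_{\mathbf v\supseteq\mathbf x\mathbf y}[r_{\mathbf v}]\nu(\ell_{\mathbf v})$, which is a nonzero polynomial by (4). Lemma 4 now gives unidentifiability.

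**Case 3: $W\in\Delta$ and $\Delta$ has at most one exhausted variable.** Keep two free states $o$ and $s$ of $W$, and suppose the smaller problem is identifiable. Let $\mathcal K'$ be its set from step 1 of Algorithm 1.

We have $\mathcal K'\subseteq\mathcal K$, by induction on derivations. The only step to check is (K2) along $W$. There, the entry with state $s$ shows that the frame has a realization with $W\ne o$. Lemma 3, applied to the entry with state $o$, then supplies the whole larger line.

Expand the sum (3) for the smaller problem. Inside $\Delta$, use the rewriting of Lemma 5 with $o_W=o$. Outside $\Delta$, rewrite along base states. By Lemma 6, after collecting terms, only members of $\mathcal K'$ and entries outside $\Delta$ remain.

We *lift* each term to the larger problem. If the term gives $W$ the state $s$, its lift is the sum of its images under the transpositions $(s\ t)$, over all free $t\ne o$, including $t=s$. Any other term lifts to itself. The lifts of the initial terms sum to the effect in the larger problem.

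Each rewriting step preserves the value of the lift. This is immediate for steps that are not along $W$. Consider the first step along $W$ on a term descending from $\mathbf v$. By $(\star)$, $v_W=o$ is the excluded state. All mechanisms in the term come from $\mathbf v$, so the transpositions fix them. The lifted step is therefore exactly (1) for the larger state set. No second step along $W$ occurs, because restrictions of the frame still have excluded state $o$.

The effect in the larger problem is thus a polynomial in members of $\mathcal K$ and entries outside $\Delta$. All of these agree in our two models, which contradicts $\delta\ne0$. ∎

**Proof of Theorem 2, parts 2 and 3.** Passing to $\mathcal C^+$ creates no exhausted variable, so the equivalence in part 2 follows from part 1 and Theorem 1. For other state sets, split one state of each unconstrained observed variable. All c-components are then simple, and Theorem 1 gives a formula.

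For part 3, we may assume all observed variables are constrained. Let $N$ be the number of instantiations of $\mathbf V$. We bound the hidden state sets by the Carathéodory argument of Rosset et al. (2018), keeping track of the CSIs.

Generate each hidden variable by applying the quantile function of its row to a private uniform noise. Only finitely many thresholds matter, so the noise can be made finite. Each noise value defines a deterministic CPT that satisfies the CSIs, and so does any mixture of these CPTs.

The vector $(\Pr(\mathbf V),\Pr_{\mathbf x}(\mathbf y))$ lies in an affine space of dimension $N$ and is linear in the law of each noise. By Carathéodory's theorem, we can restrict the noises, one at a time, to $N+1$ values each without changing this vector. The noises and $\mathbf v$ determine all hidden states. So at most $N(N+1)^{|\mathbf U|}$ states of each hidden variable are ever used. Keep these and the context states, and redirect any other output to one fixed kept state. This preserves the vector and the CSIs. Splitting brings each hidden state set up to a size fixed in advance.

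Unidentifiability is now an existential sentence over the reals, of size $2^{\mathrm{poly}(n)}$, in the parameters of two models. Such sentences are decidable in space polynomial in their size (Canny, 1988). For a fixed graph, the sentence has polynomial size. ∎

### A.4 Incompleteness and Hardness Results

**Proof of Proposition 1.** We use the terms of Chen and Darwiche (2025, Algorithm 1). In the first example, every CI-graph under $xy$ keeps $X\to Y$ and $U\to Y$. Their line 7 requires the auxiliary graph to keep these edges too, and no CSI removes $U\to X$. So $X$ is never a leaf and never leaves the c-component of $Y$. Hence ID-Qfunc fails.

In the second example, some cell of any context-partition is compatible with $T=S=1$. Consider the sub-query for this cell. To remove $X$, the auxiliary context must extend one of the four CSI contexts. It therefore fixes $A$ together with $T=0$, or $B$ together with $S=0$. That child of $U$ cannot be pruned, so it must belong to the target c-component. Line 7 then requires the state of its observed parent to lie in the cell, which is impossible. ∎

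We prove Theorem 3 through an intermediate problem. An *array system* has three unknown nonempty finite index sets $A,B,C$, with unknown strictly positive distributions $\pi_A,\pi_B,\pi_C$. It also has unknown arrays $p_1,\dots,p_r:A\times B\times C\to(0,1)$. Its equations must hold at every index and have the forms
$$p_j=1-p_k,\qquad p_j=p_kp_l\ \ (l\ne j),\qquad p_j=\operatorname{avg}_Ip_k.$$
Here $\operatorname{avg}_I$ averages over the index $I\in\{A,B,C\}$ with weights $\pi_I$.

The next proof encodes an integer as the number of parts in an equal partition, an idea also used by Hatami and Norine (2011).

**Lemma 7.** Solvability of array systems is undecidable.

*Proof.* We first show that any integer polynomial equation between arrays can be imposed using auxiliary arrays. The equation $p=1-p$ gives the constant $1/2$, and two complements give equality. For arrays in $(0,1)$, we have $p''=p+p'$ iff some array $t$ in $(0,1)$ satisfies
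$$p'=(1-p)t,\qquad 1-p''=(1-p)(1-t).$$
So we can form products and means. For any nonzero polynomial $\Phi$ with nonnegative integer coefficients, we can therefore form $2^{-d}\Phi$ for every large $d$. Every integer polynomial equation can be written as $\Phi=\Phi'$ for two such polynomials. Also, $p=\operatorname{avg}_Ip$ says that $p$ does not depend on $I$.

Introduce a constant $\alpha>0$, represented as $2p$. Introduce arrays $E_1(a,b)$, $E_2(b,c)$ and $E_3(c,a)$, each represented as $3p-1$ for its own $p$. Impose
$$E_i^2=E_i,\qquad E_1E_2=E_2E_3=E_3E_1,\qquad \operatorname{avg}_BE_1=\operatorname{avg}_CE_2=\operatorname{avg}_AE_3=\alpha.$$
The $E_i$ take values 0 and 1. Whenever two of them equal 1 at $(a,b,c)$, so does the third.

The sets $B_a=\{b:E_1(a,b)=1\}$ all have weight $\alpha$. They cover $B$: given $b$, choose $c$ with $E_2(b,c)=1$ and then $a$ with $E_3(c,a)=1$. They are also equal or disjoint. Indeed, let $b\in B_a\cap B_{a'}$ and choose $c$ with $E_2(b,c)=1$. Then $E_3(c,a)=E_3(c,a')=1$, so both sets equal $\{b':E_2(b',c)=1\}$. Hence $1/\alpha$ is a positive integer.

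Use $k$ copies of these arrays, with constants $\alpha_1,\dots,\alpha_k$. Every tuple $(1/n_1,\dots,1/n_k)$ is attained. To see this, let all three index sets be $\prod_h\{1,\dots,n_h\}$ with uniform weights, and let the arrays of copy $h$ test equality of the $h$-th coordinates.

Given an integer polynomial $D$, add the equation $(\alpha_1\cdots\alpha_k)^{\deg D}D(1/\alpha_1,\dots,1/\alpha_k)=0$. The system is solvable iff $D$ has a zero in the positive integers. That problem is undecidable (Matiyasevich, 1970). ∎

The fixed graph has hidden roots $L,U$ and observed roots $S_0,S_F,S_R,S_M$, which we call *selectors*. Its other variables are observed, and $F,R,M$ are constrained to have states $\{0,1\}$.

| Variable | Parents |
|---|---|
| $A$, $B$, $C$ | $S_0,L$ |
| $F$ | $S_F,A,B,C,U$ |
| $R$ | $S_R,A,B,C,L$ |
| $M$ | $S_M,A,B,C,L,U$ |
| $X$ | $S_0,S_F,S_R,S_M,F,R,M,U$ |
| $Y$ | $X,U$ |

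**Lemma 8.** From an array system one can compute, in polynomial time, CSIs on this graph under which $\Pr_x(y)$ is unidentifiable iff the system is solvable.

*Proof.* Add the trivial equation $p_j=p_j$ for each $j$. Each side of each equation $q$ receives a setting of the selectors, with $S_M=q$, and a Boolean function $\varphi(F,R)$.

| Side | $S_0$ | $S_F$ | $S_R$ | $\varphi$ |
|---|---|---|---|---|
| left side $p_j$ | 0 | 0 | $j$ | $R$ |
| right side $p_j$ | 0 | $j$ | 0 | $F$ |
| right side $1-p_k$ | 0 | $k$ | 0 | $1-F$ |
| right side $p_kp_l$ | 0 | $k$ | $l$ | $FR$ |
| right side $\operatorname{avg}_Ip_k$ | $I$ | $k$ | 0 | $F$ |

A *gate* consists of the selector setting of a side and states $f,r,m$ with $m\ne\varphi(f,r)$. We impose three kinds of CSIs:

- $(X\perp U\mid\mathbf g)$ for every gate $\mathbf g$;
- $(I\perp L\mid S_0=s)$ for $I\in\{A,B,C\}$ and $s\in\{0,A,B,C\}\setminus\{I\}$;
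- $(M\perp I\mid S_M=q)$ whenever $q$ averages over $I$.

**Two witnessing models give a solution.** Write $i=(a,b,c)$ and $\gamma=\theta_Y(y\mid x,U)$. In each model define, with expectations over $L$ and $U$,
$$\tau=\mathbb E[\gamma],\qquad g_j(i)=\mathbb E[\theta_F(1\mid j,i,U)\,\gamma],\qquad h_q(i)=\mathbb E[\theta_M(1\mid q,i,L,U)\,\gamma].$$
Thus $\tau=\Pr_x(y)$. Also define
$$p_j(i)=\Pr(R=1\mid S_R=j,S_0=0,i),\qquad \pi_I=\Pr(I\mid S_0=I).$$
These last quantities are common to both models, with $0<p_j<1$ and $\pi_I>0$. When $S_0=0$, the indices are independent of the hidden variables, so $p_j(i)=\mathbb E[\theta_R(1\mid j,i,L)]$.

At a gate the row of $X$ ignores $U$. So $\Pr_x(\mathbf g,i,y)=\Pr(\mathbf g,i)\Pr(y\mid\mathbf g,i,x)$ is common to both models. The difference $\varphi-M$ vanishes outside the gates. Hence, for the selector setting $\mathbf s$ of each side, the interventional expectation
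$$\mathbb E_x\big[(\varphi-M)\,\mathbf 1\{Y=y,\ (A,B,C)=i\}\ \big|\ \mathbf s\big]$$
is common. For the first four kinds of side, divide it by $\Pr(i\mid\mathbf s)$. For the last kind, divide by the probability given $\mathbf s$ of the two indices other than $I$, and sum over $I$. Here we use that the row of $M$ ignores $I$. Since $L$ and $U$ are independent, the five results are
$$p_j\tau-h_q,\qquad g_j-h_q,\qquad \tau-g_k-h_q,\qquad g_kp_l-h_q,\qquad \operatorname{avg}_Ig_k-h_q.$$

Subtracting the two sides of an equation cancels $h_q$. Now take the difference between the two models, and let $\delta\ne0$ be the difference in $\tau$. The trivial equations show that the difference in $g_j$ is $\delta p_j$. The other equations then give
$$\delta p_j=\delta(1-p_k),\qquad \delta p_j=\delta p_kp_l,\qquad \delta p_j=\delta\operatorname{avg}_Ip_k,$$
respectively. So the arrays $p_j$ solve the system.

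**A solution gives two witnessing models.** Let the selectors be uniform on their context states. Let $U$ consist of uniform noises $N^F_j\in[0,1]$ and two uniform signs $\rho_1,\rho_2$. Let $L$ consist of uniform noises $N^R_j\in[0,1]$ and draws $\tilde I\sim\pi_I$ for $I=A,B,C$. All of these are independent. Only finitely many thresholds are used below, so $U$ and $L$ can be made finite.

The index $I$ equals $\tilde I$ if $S_0=I$, and is otherwise drawn afresh from $\pi_I$. Set $F=\mathbf 1\{N^F_j\le p_j(i)\}$ if $S_F=j$, and let $F$ be a fair coin if $S_F=0$. Define $R$ in the same way from $S_R$ and $N^R_j$.

Fix an equation $q$ with left side $p_j$, and an index $i$. Let $\varphi^{\rm left}$ and $\varphi^{\rm right}$ be the values of $\varphi$ on its two sides, as functions of the hidden variables. If $q$ averages over $I$, evaluate $\varphi^{\rm right}$ with $\tilde I$ in place of that coordinate of $i$. Both functions have mean $p_j(i)$, and they use disjoint noises because $l\ne j$. Put
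$$\psi=\varphi^{\rm left}+\varphi^{\rm right}-p_j(i).$$
If $q$ averages over $I$, then $\psi$ does not depend on that coordinate of $i$.

Let $X$ and $Y$ be binary, and define
$$\theta_M(1\mid q,i,L,U)=\tfrac12+\tfrac14\rho_1\big(\psi-\tfrac12\big),$$
$$\theta_X(x\mid\cdot)=\tfrac12\ \text{ at a gate},\qquad \theta_X(x\mid\cdot)=\tfrac12-\tfrac14\rho_2\ \text{ elsewhere},$$
$$\theta_Y(y\mid x,U)=\tfrac12+\varepsilon(1+4\rho_1)(1+2\rho_2),\qquad \theta_Y(y\mid\bar x,U)=\tfrac12.$$
For $\varepsilon\in\{0,1/100\}$, all CSIs hold, $\Pr(\mathbf V)>0$, and $\Pr_x(y)=\tfrac12+\varepsilon$. It remains to show that the coefficient of $\varepsilon$ in each $\Pr(\mathbf v)$ is zero.

This is clear if $X=\bar x$. If $X=x$ outside a gate, the coefficient contains the factor $\mathbb E[(\tfrac12-\tfrac14\rho_2)(1+2\rho_2)]=0$.

Finally, let $X=x$ at a gate. Averaging $(1+4\rho_1)\theta_M(m\mid\cdot)$ over $\rho_1$ gives $\psi$ if $m=1$, and $1-\psi$ if $m=0$. The probability of $(i,f,r)$ given the hidden variables depends only on the noises of the gate's side. Averaging over the noises of the other side turns $\psi$ into the value of $\varphi$ on the gate's side. Wherever $(i,f,r)$ has nonzero probability, this value is $\varphi(f,r)=1-m$. The coefficient is therefore zero for both values of $m$. ∎

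**Proof of Theorem 3.** Part 1 follows from Lemmas 7 and 8. The variables $X$ and $Y$ are unconstrained and occur in no context. The answer is thus the same for all $x,y$, and hence for $\Pr_X(Y)$.

For part 2, membership in $\exists\mathbb R$ was shown in the proof of Theorem 2. For hardness, we use the $\exists\mathbb R$-complete problem of solving equations $z=1$, $z+z'=z''$ and $zz'=1$ over $[1/2,2]$ (Abrahamsen et al., 2022). Write each unknown as $z=4p$, and enforce its range by $(z-\tfrac12)(2-z)=(2p'-1)^2$ with a new array $p'$. Each equation has constant size, so the construction in Lemma 7 gives an array system of linear size with no averages. Such a system is solvable over binary index sets iff it is solvable at a single index. Apply Lemma 8, listing the context states for the selectors and declaring all other observed variables binary. Both directions of its proof respect these constraints. ∎
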